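# Exact limits of persistence for normal data, and the value of selecting extra variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Z^i=(Y^i,X^i_1,\dots,X^i_m)$, $i=1,\dots,n$, be i.i.d. centered normal vectors with an arbitrary unknown nonsingular covariance, where $m=n^\alpha$, $\alpha>1$. We compete with the best linear predictor of $Y$ based on $k$ variables, where $k\to\infty$ and $k=O(n/\log n)$. No sparse model is assumed. Suppose a procedure may use $Kk$ variables, for a fixed $K\in\{1,2,\dots,\infty\}$. We prove that the minimax relative excess risk, in probability, is $(1+o(1))(\rho-1)$, where $\rho\ge1$ solves

$$\log\rho-\frac1K\Big(1-\frac1\rho\Big)=\frac{2k\log(m/k)}{n}.$$

Best subset selection attains this bound for $K=1$, and each further multiple of $k$ strictly improves it. When $k\sim cn/\log n$ and $EY^2\le1$, the smallest additive excess risk that can be guaranteed tends to $1-e^{-2c(\alpha-1)}$. The lower bound comes from an explicit family of distributions. The procedures that attain it search over all subsets.

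Running head: Exact limits of persistence. Key words: aggregation, best subset selection, minimax constant, persistence.

## 1 Introduction

When there is no true model, a class of predictors plays two roles. It supplies a benchmark, and it restricts the predictors that a procedure may report. These roles can be separated: we may compete with the best $k$ variables and report $2k$ of them. We determine exactly what this freedom is worth for normal observations.

We use the triangular array setting of Greenshtein and Ritov (2004). The observations are i.i.d. copies of $Z=(Y,X_1,\dots,X_m)\sim F$, and

$$L_F(\beta)=E_F\Big(Y-\sum_j\beta_jX_j\Big)^2 .$$

Let $B_s$ be the set of vectors with at most $s$ non-zero entries, with $B_\infty=R^m$. Put

$$L_F^*=\min_{\beta\in B_k}L_F(\beta),\qquad R_F(\beta)=\frac{L_F(\beta)}{L_F^*}-1 .$$

The following condition is assumed throughout.

**N:** $\mathcal F^n$ consists of all centered nonsingular normal distributions on $R^{m+1}$. Also $m=\lfloor n^\alpha\rfloor$ for a fixed $\alpha>1$, $k\to\infty$, and $k=O(n/\log n)$.

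Write $H=k\log(m/k)$ and $\delta=H/n$. Under **N**, $H$ is of order $k\log n$ and $\delta$ is bounded.

A procedure $\hat\beta$ is persistent if $L_F(\hat\beta)-L_F^*\to0$ in probability along every sequence of distributions in the class. For normal data with bounded $EY^2$, Theorems 5 and 6 of Greenshtein and Ritov show that persistence is possible if and only if $\delta\to0$. They do not say how large the loss is when persistence fails, nor whether their procedure, best subset selection, loses as little as possible. We use a finer criterion. Procedures may be randomized and may depend on $k$.

**Definition 1** *A sequence $r_n>0$ is the exact rate for the budget $K$ if both of the following hold.*

*(i) Some procedure with range in $B_{Kk}$ satisfies, for every $\epsilon>0$,*
$$\sup_{F\in\mathcal F^n}P_F\big(R_F(\hat\beta)>(1+\epsilon)r_n\big)\to0 .$$

*(ii) Every procedure with range in $B_{Kk}$ satisfies, for every $\epsilon>0$,*
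$$\sup_{F\in\mathcal F^n}P_F\big(R_F(\hat\beta)>(1-\epsilon)r_n\big)\to1 .$$

For $K\in[1,\infty]$ put $\kappa=1/K$ and

$$\psi_K(r)=\log r-\kappa(1-1/r),\qquad r\ge1. \tag{1}$$

This function increases from $0$ to $\infty$. Let $\rho_K(\delta)$ be the root of $\psi_K(r)=2\delta$. Our main result, contained in Theorems 1–3, is that **under N, the exact rate for each fixed budget $K\in\{1,2,\dots,\infty\}$ is $\rho_K(\delta)-1$.** Some values follow.

| Variables allowed | Exact rate as $\delta\to0$ | Risk ratio $\rho_K$ at $\delta=1/2$ |
|---|---|---|
| $k$ | $2\sqrt\delta$ | 6.31 |
| $2k$ | $4\delta$ | 3.95 |
| $3k$ | $3\delta$ | 3.44 |
| any number | $2\delta$ | 2.72 |

**Remark 1** Without a budget, the optimal risk ratio is $\rho_\infty(\delta)=(m/k)^{2k/n}$. This is the worst-case price of having to search among $m$ variables, with no restriction on their correlations.

**Remark 2** The relative criterion needs no bound on $EY^2$, and it remains meaningful when $L_F^*\to0$. Corollary 1 treats the original additive criterion.

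Earlier sharp results concern the sparse linear model, in which $E(Y|X)$ itself involves only $k$ variables. For that model Verzelen (2012) obtained upper and lower bounds of the form $C_1\delta\exp(C_2\delta)$, with constants that do not match. For independent standard normal explanatory variables and $\delta\to0$, Su and Candès (2016) found the constant in $2\delta$ in probability, and Guo, Ghosh, Weng and Maleki (2024) found it in expectation. For the same design and binary coefficients, Reeves, Xu and Zadik (2019) proved an all-or-nothing transition at $n=2H/\log(1+\mathrm{snr})$, when $k\le m^{1/2-\epsilon}$ and the signal-to-noise ratio is large. In that range, our lower bound for $K=\infty$ is essentially theirs. Our least favorable distributions for finite $K$ lie outside the sparse linear model, and our upper bounds do not assume it.

The theory of aggregation explains the orders of magnitude in the table. Selecting one member of a dictionary gives a slow rate, while mixing gives a fast one; see Juditsky, Rigollet and Tsybakov (2008). Mixing two members is enough (Audibert, 2007; Gaïffas and Lecué, 2011), and Dai, Rigollet and Zhang (2012) analyze sparse greedy aggregates. These results are optimal up to constant factors. To our knowledge, the exact dependence (1) on the budget is new, as is the exact minimaxity of best subset selection for $K=1$.

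Section 2 treats best subset selection, and Section 3 treats larger budgets. Section 4 constructs the distributions which show that these bounds cannot be improved.

## 2 Best subset selection

We regard linear functions of $Z$ as vectors, with $\langle f,g\rangle=E_Ffg$ and norm $\|f\|$. A predictor $\beta$ is identified with its residual $e=Y-\beta'X$, so that its risk is $\|e\|^2$. Averaging predictors amounts to averaging residuals. The empirical inner product and norm, on the sample under discussion, are $(f,g)$ and $|f|$. All asymptotic statements are uniform in $F$, and "w.h.p." means with probability tending to one.

As $\delta\to0$, we have $\rho_1(\delta)-1\sim2\sqrt\delta$, and $\rho_K(\delta)-1\sim2\delta/(1-\kappa)$ for $K>1$. Together with continuity, this gives, for fixed $K$ and bounded $\delta$,

$$\delta'/\delta\to1\quad\Longrightarrow\quad\frac{\rho_K(\delta')-1}{\rho_K(\delta)-1}\to1. \tag{2}$$

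We need two standard facts. The first follows from the bounds on the singular values of a normal matrix in Davidson and Szarek (2001, Theorem II.13). The second is Chernoff's bound.

**Proposition 1** *(a) Let $V$ be a space of linear functions of $Z$, of dimension at most $p$, and consider $N$ observations. Put $y=(\sqrt p+\sqrt{2x})/\sqrt N$. With probability at least $1-2e^{-x}$,*
$$|(f,g)-\langle f,g\rangle|\le(2y+y^2)\|f\|\,\|g\|\qquad\text{for all }f,g\in V .$$

*(b) For $r\ge1$, $P(\chi^2_N/N\le1/r)\le\exp(-N\psi_1(r)/2)$.*

**Theorem 1** *Under* **N**, *the minimizer $\hat\beta$ of the empirical risk over $B_k$ satisfies part (i) of Definition 1 with $r_n=\rho_1(\delta)-1$.*

*Proof.* For a $k$-subset $S$, let $V_S$ be the span of $Y$ and $X_j$, $j\in S$. There are $\binom mk\le e^{H+k}$ such subsets. By Proposition 1(a) and a union bound, w.h.p.

$$|(f,g)-\langle f,g\rangle|\le C\sqrt\delta\,\|f\|\|g\|\qquad\text{for all $S$ and all }f,g\in V_S. \tag{3}$$

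On the unit sphere of each $V_S$, take a $(1/\log n)$-net with at most $(3\log n)^{k+1}$ points. Define $\delta'$ by

$$n\delta'=H+k+(k+1)\log(3\log n)+\log n,$$

and put $r=\rho_1(\delta')$. Then $\delta'/\delta\to1$. By Proposition 1(b), with probability at least $1-1/n$ every net point $g$ has $|g|^2\ge1/r$.

Let $f\in V_S$ be a unit vector and $g$ its nearest net point. Applying (3) to $f-g$ and $f+g$ gives $|f|^2\ge1/r-2C\sqrt\delta/\log n$. The best predictor in $B_k$ has empirical risk $(1+O_p(n^{-1/2}))L_F^*$. Therefore

$$\big(1/r-o(\sqrt\delta)\big)L_F(\hat\beta)\le\big(1+O_p(n^{-1/2})\big)L_F^* .$$

Since $n^{-1/2}=o(\sqrt\delta)$ and $r$ is bounded, $R_F(\hat\beta)\le r-1+o_p(\sqrt\delta)$. Finally, $\psi_1(x)\le(x-1)^2/2$ implies $\rho_1(\delta)-1\ge2\sqrt\delta$, and (2) completes the proof. □

## 3 Procedures with a larger budget

**Theorem 2** *Assume* **N**, *and let $K\in\{2,3,\dots,\infty\}$. There is a procedure with range in $B_{Kk}$ that satisfies part (i) of Definition 1 with $r_n=\rho_K(\delta)-1$.*

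Put
$$w=\min(k,\log n)^{1/5},\qquad\theta=w\sqrt\delta .$$
Since $0\le1-1/r\le\log r$,

$$e^{2\delta}\le\rho_K(\delta)\le e^{2\delta/(1-\kappa)}. \tag{4}$$

All estimates in this section are uniform over integers $2\le K\le w$. For an unlimited budget we use $K=\lfloor w\rfloor$, which suffices by (2) and (4).

Split the sample into four blocks. Blocks 1, 2 and 4 have $n_0=\lceil n/w\rceil$ observations each. Block 3 has the remaining $N\sim n$. Each stage below uses only the corresponding block and the output of earlier stages.

**Stage 1.** Fit least squares on every $k$-subset. Call the resulting collection of residuals $\mathcal D$. Its size $M$ satisfies $\log M\le H+k$.

**Stage 2.** Let $\hat e$ minimize $|e|$ over $\mathcal D$, and put $\hat\sigma=|\hat e|$. If $\theta>1/100$, set $\mathcal C=\mathcal D$ and go on to Stage 3. Otherwise set
$$\mathcal C=\{e\in\mathcal D:\ |e|^2-\hat\sigma^2\le3\theta\hat\sigma|e-\hat e|\},$$
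and let $\Delta=\max_{e\in\mathcal C}|e-\hat e|$, attained at $e'$. If $\Delta\ge20\theta\hat\sigma$, report $(\hat e+e')/2$ and stop.

**Stage 3.** Denote the block by $Z^1,\dots,Z^N$. For each $t\le N$ and each $\eta$ in the grid $\{i/(n^3\hat\sigma^2):1\le i\le2n^3\}$, draw $n^5$ independent elements of $\mathcal C$ from the distribution
$$p_t(e)\propto\exp\Big(-\frac\eta2\sum_{i<t}e(Z^i)^2\Big).$$
The *candidates* are all averages of $K$ of the drawn elements. There are at most $(2n^9)^K$ of them.

**Stage 4.** Report the candidate with the smallest empirical risk.

The reported predictor has at most $Kk$ non-zero coefficients. Stage 2 adapts the preselection of Lecué and Mendelson (2009) and the midpoint estimator of Kanade, Rebeschini and Vaškevičius (2022). It is needed to keep fluctuations below $\delta$ when $\delta$ is small. The weights in Stage 3 are those of the progressive mixture; see Yang and Barron (1999).

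The proof of Theorem 2 uses four lemmas. Let $e_*$ minimize $\|e\|$ over $\mathcal D$, and put $\sigma=\|e_*\|$.

**Lemma 1** *We have $\sigma^2\le(1+o_p(\delta))L_F^*$. Moreover, w.h.p. all of the following hold.*

*(a) $\sigma^2/n\le\hat\sigma^2\le2\sigma^2$.*

*(b) If the procedure stops at Stage 2, its risk is at most $\sigma^2$.*

*(c) If it does not stop, then $e_*\in\mathcal C$. If in addition $\theta\le1/100$, then $\mathcal C$ has $\|\cdot\|$-diameter at most $60\theta\sigma$.*

*Proof.* On a fixed $k$-subset, normal least squares has expected relative excess risk $k/(n_0-k-1)$ (Breiman and Freedman, 1983). This is $O(w\delta/\log n)=o(\delta)$. Apply Markov's inequality to the best subset.

Now condition on Block 1. The upper bound in (a) follows from $\hat\sigma\le|e_*|$. The lower bound fails with probability at most $M\exp(-n_0\psi_1(n)/2)$. This tends to zero, since $\log M=O(n)$ and $w=o(\log n)$.

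It remains to treat $\theta\le1/100$. Apply Proposition 1(a) to the span of each triple from $\mathcal D$, with $x=3\log M+\log n$. Here $y=O(\sqrt{w\delta})=o(\theta)$. So w.h.p., on all these spans,

$$|(f,g)-\langle f,g\rangle|\le\theta|f||g|. \tag{5}$$

Since $\|e_*\|\le\|\hat e\|$, (5) gives $|e_*|\le2\hat\sigma$, and then
$$|e_*|^2-\hat\sigma^2\le\theta|e_*-\hat e||e_*+\hat e|\le3\theta\hat\sigma|e_*-\hat e| .$$
Thus $e_*\in\mathcal C$.

Let $g=(\hat e+e')/2$. By the parallelogram identity and the definition of $\mathcal C$,
$$|g|^2\le\hat\sigma^2+\tfrac32\theta\hat\sigma\Delta-\tfrac14\Delta^2 .$$
Also $|g-e_*|\le\frac32\Delta$, $|g+e_*|\le2\hat\sigma+\frac32\Delta$, and $|e_*|\ge\hat\sigma$. Hence (5) yields
$$\|g\|^2-\sigma^2\le\tfrac92\theta\hat\sigma\Delta-\big(\tfrac14-\tfrac94\theta\big)\Delta^2 .$$
This is non-positive if $\Delta\ge20\theta\hat\sigma$, which proves (b). Otherwise $\mathcal C$ has empirical diameter at most $40\theta\hat\sigma$, and (c) follows from (5) and (a). □

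For a probability distribution $\pi$ on $\mathcal C$, put $u_\pi=\sum_e\pi(e)e$ and

$$Q(\pi)=\kappa\sum_e\pi(e)\|e\|^2+(1-\kappa)\|u_\pi\|^2 .$$

This is the expected risk of an average of $K$ independent draws from $\pi$, as in Maurey's sampling argument. It is also the population form of the Q-aggregation criterion of Dai, Rigollet and Zhang (2012).

The next two lemmas are the source of the exact constant. Minimizing $Q$ produces a quadratic expression in $e$, and the same expression determines a normal integral.

**Lemma 2** *Let $p$ be a distribution on $\mathcal C$ and $0<\gamma<1$. Let $\pi$ minimize $Q$ among the distributions with $\pi\le p/\gamma$. Put $G=u_\pi/\|u_\pi\|$, or let $G$ be any unit vector if $u_\pi=0$. Then*
$$p\big\{e:\ \kappa\|e\|^2+(1-\kappa)\langle e,G\rangle^2<Q(\pi)\big\}<\gamma .$$

*Proof.* Let $u=u_\pi$ and
$$\phi(e)=\kappa\|e\|^2+(1-\kappa)\big(2\langle e,u\rangle-\|u\|^2\big).$$
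For any feasible $\pi'$, the derivative of $Q$ at $\pi$ in the direction $\pi'-\pi$ is non-negative. This says that
$$\sum_e\pi'(e)\phi(e)\ge\sum_e\pi(e)\phi(e)=Q(\pi).$$
If $A=\{\phi<Q(\pi)\}$ had $p(A)\ge\gamma$, then $\pi'=p(\cdot|A)$ would be feasible and would violate this inequality. Hence $p(A)<\gamma$. To finish, note that $2\langle e,u\rangle-\|u\|^2\le\langle e,G\rangle^2$. □

**Lemma 3** *If $e$ and $G$ are centered and jointly normal, $\|G\|=1$, and $\kappa,\eta>0$, then*
$$E\exp\Big(\frac{1-\kappa}2G^2-\frac\eta2e^2\Big)=\Big(\kappa+\eta\big[\kappa\|e\|^2+(1-\kappa)\langle e,G\rangle^2\big]\Big)^{-1/2}.$$

*Proof.* Write $e=aG+bG'$, with $G'$ standard normal and independent of $G$. The expectation equals
$$\det\begin{pmatrix}\kappa+\eta a^2&\eta ab\\ \eta ab&1+\eta b^2\end{pmatrix}^{-1/2}=(\kappa+\eta a^2+\kappa\eta b^2)^{-1/2}.$$
Substitute $a=\langle e,G\rangle$ and $b^2=\|e\|^2-a^2$. □

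From now on, condition on Blocks 1 and 2. Suppose that (a)–(c) of Lemma 1 hold and that the procedure has not stopped. Rescale so that $\sigma=1$. Define
$$N\delta'=(1+1/w)H,\qquad r=\rho_K(\delta').$$
Then $\delta'/\delta\to1$, and $r-1=O(\delta)$ by (4). By Lemma 1(a), the grid contains a point

$$\eta=1-\kappa/r+O(n^{-2}). \tag{6}$$

Fix this $\eta$, and put $\gamma=n^{-2}$.

**Lemma 4** *W.h.p. there are $t\le N$ and a distribution $\pi\le p_t/\gamma$ with $Q(\pi)<r$.*

*Proof.* Let $\pi_t$ and $G_t$ be given by Lemma 2 for $p=p_t$. They depend only on $Z^1,\dots,Z^{t-1}$. Let $\Omega_t=\{Q(\pi_t)\ge r\}$ and $\Omega=\bigcap_t\Omega_t$. We must show that $P(\Omega)\to0$.

Put $D_t=\sum_ep_t(e)\exp(-\eta e(Z^t)^2/2)$. The product of these terms telescopes, and $e_*\in\mathcal C$, so

$$\prod_{t\le N}D_t\ge\frac1M\exp\Big(-\frac\eta2\sum_{t\le N}e_*(Z^t)^2\Big). \tag{7}$$

On $\Omega_t$, Lemmas 2 and 3 and (6) give
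$$E\Big[D_t\,e^{(1-\kappa)G_t(Z^t)^2/2}\,\Big|\,Z^1,\dots,Z^{t-1}\Big]\le(\kappa+\eta r)^{-1/2}+\gamma\kappa^{-1/2}=r^{-1/2}\big(1+o(1/n)\big).$$
By successive conditioning, for large $n$,
$$E\Big[1_\Omega\prod_tD_t\,e^{(1-\kappa)G_t(Z^t)^2/2}\Big]\le2r^{-N/2}.$$
Let $T_t=(1-\kappa)G_t(Z^t)^2-\eta e_*(Z^t)^2$. By Markov's inequality and (7), outside an event of probability $2/n$, the event $\Omega$ implies

$$N\log r+\sum_tT_t\le2\log M+2\log n. \tag{8}$$

The conditional mean of $T_t$ is
$$1-\kappa-\eta=-\kappa(1-1/r)+O(n^{-2}).$$
To bound its conditional variance, we first check that $\|G_t-e_*\|\le200\theta$. If $\theta>1/100$, this holds because both are unit vectors. Otherwise $\|u_{\pi_t}-e_*\|\le60\theta<1$ by Lemma 1(c), and normalizing $u_{\pi_t}$ at most doubles this distance. Now write
$$T_t=(1-\kappa)(G_t-e_*)(G_t+e_*)+(1-\kappa-\eta)e_*^2,$$
evaluated at $Z^t$. Since $|1-\kappa-\eta|=O(\delta)=O(\theta)$, normal fourth moments show that the conditional variance is $O(\theta^2)$.

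The martingale part of $\sum_tT_t$ is therefore $O_p(\theta\sqrt n)=O_p(w\sqrt H)$, and (8) becomes
$$2(1+1/w)H=N\psi_K(r)\le2H+2k+2\log n+O_p(w\sqrt H).$$
Each of $k$, $\log n$ and $w\sqrt H$ is $o(H/w)$. So this inequality has probability tending to zero, and hence so does $\Omega$. □

*Proof of Theorem 2.* By Lemma 1, we need only consider the case in which the procedure does not stop at Stage 2. Take $t$ and $\pi$ from Lemma 4. We may write $p_t=\gamma\pi+(1-\gamma)\nu$ for some distribution $\nu$. Thus, w.h.p., at least $n^3/2$ of the $n^5$ draws from $p_t$ come from the component $\pi$. These form at least $n^2$ independent $K$-tuples.

By Markov's inequality, the average of each tuple has risk at most $r(1+1/n)$ with probability at least $1/(n+1)$. So w.h.p. some candidate $g_0$ satisfies $\|g_0\|^2\le r(1+1/n)$.

Apply Proposition 1(a), on Block 4, to the span of each pair of candidates. W.h.p. its conclusion holds for all pairs, with
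$$y=O\big(\sqrt{K\log n/n_0}\big)=O\big(w\sqrt{\delta/k}\big)=o(1).$$
The reported candidate $\hat g$ satisfies $|\hat g|\le|g_0|$. Hence $\|\hat g\|=O(1)$, and
$$\|\hat g\|^2-\|g_0\|^2\le O(y)\,\|\hat g-g_0\|\,\|\hat g+g_0\| .$$
We have $\|\hat g-g_0\|=O(\theta)$. This follows from Lemma 1(c) if $\theta\le1/100$, and from the boundedness of both norms otherwise. The loss at Stage 4 is thus $O(y\theta)=O(w^2\delta/\sqrt k)=o(\delta)$.

Undoing the rescaling and using Lemma 1, we obtain $R_F(\hat\beta)\le r-1+o_p(\delta)$. Since $\rho_K(\delta)-1\ge2\delta$, the theorem follows from (2) and (4). □

## 4 The bounds cannot be improved

**Theorem 3** *Assume* **N**, *and fix any $K\in[1,\infty]$. Part (ii) of Definition 1 holds with $r_n=\rho_K(\delta)-1$. It holds even if $F$ is restricted so that $EY^2=1$, the variances of the $X_j$ are bounded, and the smallest eigenvalue of the covariance of $X$ is bounded away from zero, with bounds depending only on $K$ and $\sup_n\delta$.*

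In the construction, every explanatory variable is a noisy measurement of $Y$. A hidden group of $k$ variables is better than the others, because its signal is stronger, its errors partly cancel, or both. A procedure that cannot find the group can only average $Kk$ ordinary measurements. The budget determines the least favorable mixture of the two advantages.

Put
$$\zeta=(\log n)^{-1/4},\qquad r=\rho_K((1-\zeta)\delta),\qquad\tau=1-1/r,\qquad d=\sqrt{(1-\kappa)\tau},$$
and
$$a=\kappa\sqrt{\frac{\tau}{(1-\kappa)k}}\quad\text{if }K>1,\qquad a=1\quad\text{if }K=1 .$$
For a $k$-subset $S$, let $v=v_S$ be its indicator vector divided by $\sqrt k$. Define $F_S$ by

$$Y\sim N(0,1),\qquad X=aY\mathbf 1+W,\qquad W\,|\,Y\sim N(dYv,\ I-\tau vv'). \tag{9}$$

The $X_j$ have bounded variances, and the covariance of $X$ is at least $I/r$. By the choice of $r$ and $d$,

$$d^2-\tau-\log(1-\tau)=\psi_K(r)=2(1-\zeta)\delta. \tag{10}$$

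In particular $d$ and $\tau$ are $O(\sqrt\delta)$. Since $a$ is known, observing $(Y,X)$ is equivalent to observing $(Y,W)$.

**Lemma 5** *Let $S$ be a uniformly random $k$-subset, and draw the sample from $F_S$. Then $E(\hat u'v_S)^2\to0$, uniformly over all statistics $\hat u$ with $\|\hat u\|_2\le1$.*

The proof combines the change of measure used for planted models (Achlioptas and Coja-Oghlan, 2008) with a conditional moment calculation in the spirit of Reeves, Xu and Zadik (2019).

*Proof.* Let $P_0$ be the law under which $Y$ and all the $W_j$ are independent standard normal. Let $\ell_S$ be the likelihood ratio of the sample under $F_S$ with respect to $P_0$.

For a non-empty $T\subseteq S$ with $qk$ elements, the law of $(Y,(W_j)_{j\in T})$ under $F_S$ depends only on $T$. Let $\lambda_T$ be the corresponding sample likelihood ratio. This law differs from $P_0$ only in the conditional distribution of
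$$U=\frac1{\sqrt{qk}}\sum_{j\in T}W_j=\sqrt q\,dY+\sqrt{1-\tau q}\,V .$$
Under $F_S$, the variable $V$ so defined is standard normal and independent of $Y$. Hence
$$\begin{aligned}\frac2n\log\lambda_T&=-\log(1-\tau q)+|U|^2-|V|^2\\&=-\log(1-\tau q)+qd^2|Y|^2+2d\sqrt{q(1-\tau q)}\,(Y,V)-\tau q|V|^2 .\end{aligned}$$
Its mean is $h(q)=qd^2-\tau q-\log(1-\tau q)$. This function is convex and vanishes at zero. So $h(q)\le qh(1)=2q(1-\zeta)\delta$ by (10).

All the pairs $(Y,V)$ lie in one $(k+1)$-dimensional space. By Proposition 1(a), the deviation of $(2/n)\log\lambda_T$ from its mean is $O_p(\sqrt{\delta k/n})=O_p(\delta/\sqrt{\log n})$, uniformly in $T$. Thus, simultaneously for all $T\subseteq S$,

$$\log\lambda_T\le(1-\zeta)qH+O_p\big(H/\sqrt{\log n}\big). \tag{11}$$

Fix $0<\epsilon<1$, and put
$$\bar\ell=\binom mk^{-1}\sum_{S'}\ell_{S'},\qquad J=\binom mk^{-1}\sum_{S':\,\#(S'\cap S)\ge\epsilon k}\ell_{S'} .$$
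Let $\mathcal G$ be generated by $S$ and the observations of $Y$ and of $W_j$, $j\in S$. Given $\mathcal G$, the other columns are distributed as under $P_0$. Integrating them out gives $E(\ell_{S'}|\mathcal G)=\lambda_{S\cap S'}$.

The fraction of $k$-subsets that contain a given $T$ is at most $(k/m)^{qk}=e^{-qH}$. Summing over $T\subseteq S$ and using (11),
$$E(J|\mathcal G)\le2^k\exp\big(-\zeta\epsilon H+O_p(H/\sqrt{\log n})\big)\xrightarrow{p}0 .$$
It follows that $J\to0$ in probability. On the other hand, $\bar\ell$ is the marginal density of the sample with respect to $P_0$, so
$$P(\bar\ell\le x)=E_0\,\bar\ell\,1\{\bar\ell\le x\}\le x .$$
Hence $J/\bar\ell\to0$ in probability. Since $J/\bar\ell\le1$, it also tends to zero in mean.

Let $\tilde S$ be drawn from the posterior, independently of $S$ given the sample. We have shown that $P(v_S'v_{\tilde S}\ge\epsilon)=E(J/\bar\ell)\to0$ for every $\epsilon$. Let $\Gamma$ be the posterior mean of $v_Sv_S'$. Then
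$$E(\hat u'v_S)^2=E\,\hat u'\Gamma\hat u\le(E\operatorname{tr}\Gamma^2)^{1/2}=\big(E(v_S'v_{\tilde S})^2\big)^{1/2}\to0 .\qquad\square$$

*Proof of Theorem 3.* By (9),
$$L_{F_S}(\beta)=(1-a\mathbf 1'\beta-dv'\beta)^2+\|\beta\|_2^2-\tau(v'\beta)^2 .$$
Minimizing over multiples of $v$ gives

$$1/L^*_{F_S}\ge1+r(a\sqrt k+d)^2. \tag{12}$$

Let $\hat\beta\in B_{Kk}$ be any procedure. Put $\omega=|v'\hat\beta|/\|\hat\beta\|_2$, with $\omega=0$ if $\hat\beta=0$. By Lemma 5, $\omega\to0$ in probability when $S$ is uniform. Put $b=a\sqrt{Kk}$, with $b=0$ if $K=\infty$. The budget implies that $x=a\mathbf 1'\hat\beta+dv'\hat\beta$ satisfies $|x|\le(b+d\omega)\|\hat\beta\|_2$. Hence
$$1\le|1-x|+(b+d\omega)\|\hat\beta\|_2,\qquad L_{F_S}(\hat\beta)=(1-x)^2+(1-\tau\omega^2)\|\hat\beta\|_2^2 .$$
The Cauchy–Schwarz inequality now gives

$$1/L_{F_S}(\hat\beta)\le1+\frac{(b+d\omega)^2}{1-\tau\omega^2}. \tag{13}$$

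Suppose $K>1$. Then $(a\sqrt k+d)^2=\tau/(1-\kappa)$ and $b^2=\kappa\tau/(1-\kappa)$. Therefore
$$1+r(a\sqrt k+d)^2=\frac{r-\kappa}{1-\kappa}=r(1+b^2).$$
Both $b^2$ and $d^2$ are $O(\tau)$, so the right side of (13) is $1+b^2+o_p(\tau)$. Dividing (12) by (13), and using $r\tau=r-1$, we get

$$L_{F_S}(\hat\beta)/L^*_{F_S}\ge r-o_p(r-1). \tag{14}$$

Suppose $K=1$. Then $d=0$ and $b^2=k$, and (12) and (13) give
$$\frac{L_{F_S}(\hat\beta)}{L^*_{F_S}}\ge(1-\tau\omega^2)\,\frac{1+rk}{1+k}.$$
Since $k\to\infty$, (14) holds again.

By (2), $r-1\sim\rho_K(\delta)-1$. So the probability in part (ii) of Definition 1 tends to one on average over $S$, and hence for the worst $S$. □

We can now give the exact size of the failure of persistence in Theorem 6 of Greenshtein and Ritov.

**Corollary 1** *Assume* **N** *with $k\sim cn/\log n$, $c>0$, and restrict $\mathcal F^n$ by $EY^2\le1$. Put $\Lambda=1-e^{-2c(\alpha-1)}$. Some procedure satisfies*
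$$\sup_FP_F\big(L_F(\hat\beta)-L_F^*>\Lambda+\epsilon\big)\to0\qquad\text{for every }\epsilon>0,$$
*while every procedure satisfies*
$$\sup_FP_F\big(L_F(\hat\beta)-L_F^*>\Lambda-\epsilon\big)\to1\qquad\text{for every }\epsilon>0 .$$

*Proof.* Here $\delta\to c(\alpha-1)$, so $\theta\to\infty$ and the procedure of Section 3 does not stop at Stage 2. Use it with an unlimited budget, and add the zero predictor to the candidates. Its risk is then at most $(1+o_p(1))\min(1,e^{2\delta}L_F^*)$. The first claim follows, since $\min(1,e^{2\delta}L)-L\le1-e^{-2\delta}$ for all $L\ge0$.

For the second claim, take $K=\infty$ in (12) and (13). They give $L^*_{F_S}\le1/r$ and $L_{F_S}(\hat\beta)\ge1-o_p(1)$. □

Theorem 3 holds for all real $K\ge1$, whereas Theorem 2 is stated for integers. The next example shows that Theorem 2 is false in general for $1<K<2$.

**Proposition 2** *Under* **N**, *for large $n$, every procedure with range in $B_{2k-1}$ satisfies*
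$$\sup_FP_F\big(R_F(\hat\beta)\ge1/(3\sqrt n)\big)\ge1/4 .$$

*Proof.* For $g=1,2$, form a group of $k$ explanatory variables,
$$G_{g,2},\ \dots,\ G_{g,k},\qquad Y+\xi_g+n\sum_{i=2}^kG_{g,i}.$$
Here $Y$, the $G_{g,i}$ and the remaining $m-2k$ explanatory variables are independent standard normal. Independently of them, $\xi_1$ and $\xi_2$ are independent centered normal variables with variances $1$ and $s=1+n^{-1/2}$, in one of the two possible orders. In both cases $L_F^*\le1/2$.

The Kullback–Leibler divergence between the two samples is $n(s+1/s-2)/2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. A predictor in $B_{2k-1}$ leaves at least one group incomplete. Hence, under one of the two distributions, the group whose $\xi_g$ has variance $1$ is incomplete with probability at least $1/4$.

An incomplete group adds at most $n^{-2}$ to the conditional precision of $Y$. On that event the risk is therefore at least $(1+1/s+n^{-2})^{-1}$, and $R_F(\hat\beta)\ge(1/2+o(1))n^{-1/2}$. □

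When $k=o(\sqrt n/\log n)$, this lower bound is of larger order than $\delta$. In that range, $2k$ variables give the rate $4\delta$, while $2k-1$ variables do not give any multiple of $\delta$.

## 5 Concluding remarks

For normal data, Greenshtein and Ritov showed that $k=o(n/\log n)$ is the right order for persistence. The results above identify what remains to be gained, both below that boundary and at it. Among procedures that report $k$ variables, nothing improves on best subset selection in the worst case. Reporting more variables does help, and for integer budgets equation (1) gives the exact gain.

Their low-complexity procedure also uses more than $k$ variables, for computational reasons. Theorems 2 and 3 show that there is a statistical reason as well, which remains when computation is unlimited. We make no claim about efficient algorithms.

Two questions remain open.

1. What is the exact rate for a non-integer budget? Theorem 3 gives a lower bound, and Proposition 2 shows that it is not always attained.

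2. What is the analogue of Corollary 1 for $l_1$ balls with radius of order $(n/\log n)^{1/2}$? Bartlett, Mendelson and Neeman (2012) studied persistence for $l_1$ balls up to logarithmic factors.
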